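# Information storage and transfer in large pools of independent spiking circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active memory utilisation and transfer entropy are defined for individual spike trains, but storage and transfer are often measured on signals that pool many neurons. We determine what these rates become under pooling. We take $N$ independent copies of a stationary circuit of finitely many neurons, whose conditional spike rates have a finite moment of some order greater than two, and merge the spikes of corresponding neurons. No Markov, renewal, mixing or weak coupling assumption is made. We prove that the memory utilisation and transfer entropy rates of the pooled trains, with infinite histories, converge as $N\to\infty$, and we identify the limits.

Only two kinds of structure survive: linear correlations, and the deterministic modulation of the spike rate, meaning the part predictable from the arbitrarily remote past. The transfer entropy rate tends to half the linear Granger causality rate of the demodulated circuit. The memory utilisation rate tends to an explicit functional of the demodulated power spectrum, plus a term proportional to the variance of the modulation. It agrees with the linear theory of the raw spike train if and only if the modulation has singular spectrum. Binned counts give the same limits when the bin width tends to zero at any speed relative to $N$. Examples show that pooling can erase a genuine transfer and can create one against the direction of coupling.

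## I. Introduction

Information dynamics describes the evolution of a system as a computation, in which each new state is predicted partly from the system's own past and partly from the pasts of others. These contributions are measured by the active information storage [1] and the transfer entropy [2]. Spinney, Prokopenko and Lizier formulated the transfer entropy in continuous time [3]. Spinney and Lizier then showed that the active information storage has no finite rate there, and isolated a component that does, the *active memory utilisation* [4]. For spike trains both rates are functionals of conditional spike rates, and estimators have since been developed [5,6].

A principal motivation in Ref. [4] was the interpretation of storage in neural imaging data [7,8]. Such data do not resolve neurons, and even a single electrode may merge the spikes of hundreds of cells [6]. This raises a question that the formulae for single trains leave open: which part of the information processing of neurons is still present in their pooled activity?

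Two familiar arguments suggest different answers. A superposition of many trains is locally Poisson [9], which suggests that nothing remains. Its fluctuations are approximately Gaussian, which suggests that the linear part remains, with transfer entropy reducing to Granger causality [10]. Neither argument controls an information rate, which depends on exact spike times over an infinite history.

In this paper we answer the question for pools of independent circuits, assuming only stationarity and a moment condition. The pooled rates have finite limits, generally non-zero, which are given by linear prediction with one correction. The deterministic modulation of the spike rate remains fully predictable however many circuits are pooled, even when linear methods cannot predict it.

Section II defines the rates and Section III states the results. The main theorem is proved in Section IV and related to earlier work in Section V. Section VI gives examples. The spectral formulae and the result on binned data are derived in the appendices.

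## II. Information dynamics of pooled spike trains

### A. Background and established quantities

A *circuit* is a stationary multivariate point process $\xi=(\xi^a)_{a\in\mathcal N}$ on $\mathbb R$, indexed by a finite set of neurons, with no two spikes at the same time. We work on its canonical probability space, with time shifts $\theta_t$ and completed $\sigma$-fields. We write $\xi^a(I)$ for a spike count and $\xi_I$ for the restriction of $\xi$ to $I$. We also write $\xi(f)=\sum_a\int f_a\,d\xi^a$ and $\mathcal H_t=\sigma(\xi_{(-\infty,t)})$.

**Standing assumption.** Each neuron has a conditional spike rate (stochastic intensity) $\lambda^a_t=\lambda^a_0\circ\theta_t$ with respect to $(\mathcal H_t)$, and
$$
r_a=\mathbb E\lambda^a_0>0,\qquad \mathbb E(\lambda^a_0)^p<\infty\quad\text{for some }p>2. \tag{1}
$$

Thus $M^a(dt)=\xi^a(dt)-\lambda^a_t\,dt$ is a martingale increment. By Jensen's inequality it suffices to check (1) for a rate conditioned additionally on hidden variables. Ergodicity is not assumed, so the parameters of the circuit may be random.

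Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. A subscript $i$ on any function of the circuit means that it is evaluated on copy $i$. The pooled trains are $X^a=\sum_i\xi_i^a$. For $a\in A\subseteq\mathcal N$, define the spike rate of $X^a$ given the past of the pooled trains in $A$, and the associated information rate, by
$$
\Lambda^{a|A}=\mathbb E\Big[\sum_i\lambda^a_{i,0}\,\Big|\,X^A_{(-\infty,0)}\Big],\qquad
J_N(a|A)=\mathbb E\Big[\Lambda^{a|A}\ln\frac{\Lambda^{a|A}}{Nr_a}\Big]. \tag{2}
$$
The active memory utilisation rate [4] and the transfer entropy rate [3] of the pooled trains are
$$
\dot M_a^{(N)}=J_N(a|\{a\}),\qquad
\dot T^{(N)}_{B\to a|A}=J_N(a|A\cup B)-J_N(a|A). \tag{3}
$$
The choice $A=\{a\}$ gives the ordinary transfer entropy rate $\dot T^{(N)}_{B\to a}$, and larger $A$ give its conditional variants.

### B. Extension to large pools and issues

The rate $\Lambda^{a|A}$ has mean $Nr_a$ and fluctuations of order at most $\sqrt N$, so $J_N$ is bounded in $N$. Finding its limit requires an upper bound on what *any* predictor can extract from the pooled past, which convergence in distribution does not provide.

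The infinite history is a real obstacle. If each neuron oscillates at its own fixed frequency, a long enough pooled record resolves all $N$ oscillations. The limits of large population and long history therefore need not commute.

## III. Decomposition of pooled information into linear and deterministic components

Let $\Pi=\bigcap_t\mathcal H_t$ be the remote past of the circuit. We define the *deterministic modulation* and the *demodulated train* by
$$
m^a_t=\mathbb E[\lambda^a_t|\Pi]-r_a,\qquad
\tilde\xi^a(dt)=\xi^a(dt)-(r_a+m^a_t)\,dt. \tag{4}
$$
Equivalently, $\tilde\xi=\xi-\mathbb E[\xi|\Pi]$. The modulation vanishes whenever $\mathbb E[\lambda^a_t|\mathcal H_0]\to r_a$ as $t\to\infty$. It generalises the periodic drive in Appendix B of Ref. [4], whose phase can be recovered from an infinite history.

Let $H$ be the Hilbert space of centred, square integrable functions of one circuit, and $H_\Pi$ its subspace of $\Pi$-measurable elements. Let $\mathcal L^A$ be the closed span of the centred counts $\xi^b(I)-r_b|I|$, for $b\in A$ and bounded intervals $I\subset(-\infty,0)$. Define $\tilde{\mathcal L}^A$ in the same way from $\tilde\xi^b(I)$. Put
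$$
\mathcal V^A=H_\Pi\oplus\tilde{\mathcal L}^A,\qquad
v^{a|A}=\operatorname{proj}_{\mathcal V^A}(\lambda_0^a-r_a). \tag{5}
$$
Thus $v^{a|A}$ is the sum of $m^a_0$ and the best linear prediction of the centred rate from the demodulated past. Note that $\mathcal L^A\subseteq\mathcal V^A$.

**Theorem 1.** *For pools of independent copies of any stationary circuit satisfying (1), and all $a\in A\subseteq\mathcal N$,*
$$
\frac1{\sqrt N}\Big(\Lambda^{a|A}-Nr_a-\sum_{i=1}^N v_i^{a|A}\Big)\to0\quad\text{in }L^2, \tag{6}
$$
*and*
$$
\lim_{N\to\infty}J_N(a|A)=J_\infty(a|A):=\frac{\|v^{a|A}\|^2}{2r_a}. \tag{7}
$$

To evaluate the limit we introduce two linear quantities. Let $\varepsilon_A(h)$ be the mean square error in predicting $\tilde\xi^a([0,h))$ from $\tilde{\mathcal L}^A$. Following Ref. [11], the Granger causality rate of the demodulated circuit is
$$
\tilde{\mathcal F}_{B\to a|A}=\lim_{h\downarrow0}\frac1h\ln\frac{\varepsilon_A(h)}{\varepsilon_{A\cup B}(h)}.
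$$
The value suggested by a linear analysis of the raw trains, which depends only on their rates and covariances, is
$$
J_{\rm lin}(a|A)=\frac{\|\operatorname{proj}_{\mathcal L^A}(\lambda^a_0-r_a)\|^2}{2r_a}.
$$

**Theorem 2.** *Under the assumptions of Theorem 1 the following hold.*

*(i) The process $\tilde\xi$ has a spectral density matrix $S(\omega)$, normalised so that independent Poisson trains have $S=\operatorname{diag}(r_a)$, and*
$$
\lim_{N\to\infty}\dot M^{(N)}_a=\frac{\operatorname{Var}m_0^a}{2r_a}
+\frac1{4\pi}\int_{\mathbb R}\Big(\frac{S_{aa}}{r_a}-1-\ln\frac{S_{aa}}{r_a}\Big)d\omega. \tag{8}
$$
*More generally, with $\Gamma_A=(S_{ab}/\sqrt{r_ar_b})_{a,b\in A}$,*
$$
\sum_{a\in A}J_\infty(a|A)=\sum_{a\in A}\frac{\operatorname{Var}m_0^a}{2r_a}
+\frac1{4\pi}\int_{\mathbb R}\big(\operatorname{tr}\Gamma_A-|A|-\ln\det\Gamma_A\big)d\omega. \tag{9}
$$

*(ii) The transfer entropy rates satisfy*
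$$
\lim_{N\to\infty}\dot T^{(N)}_{B\to a|A}=\tfrac12\tilde{\mathcal F}_{B\to a|A}. \tag{10}
$$

*(iii) Always $J_\infty(a|A)\ge J_{\rm lin}(a|A)$. Equality holds if the spectral measure of every $m^b$, $b\in A$, is singular with respect to Lebesgue measure, which includes the case $m^b=0$. For the memory utilisation, $A=\{a\}$, this condition is also necessary.*

In practice pooled activity is recorded as counts $\mathsf X^a_j=X^a([jh,(j+1)h))$, and one bin may contain many spikes. This does not alter the limit.

**Theorem 3.** *Under the assumptions of Theorem 1, if $N\to\infty$ and $h\to0$ in any manner, then*
$$
h^{-1}I(\mathsf X^a_0;\mathsf X^A_{-1},\mathsf X^A_{-2},\dots)\to J_\infty(a|A).
$$
*In particular, the discrete time active information storage and transfer entropy of the counts, divided by $h$, converge to (8) and (10).*

## IV. Derivation of the population limit

Fix $A$. We first show that the remote past may be given to the observer at no cost. We then identify a subspace of $H$ that describes everything a large pool reveals, and prove that it equals $\mathcal V^A$.

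### A. Conditioning on the remote past

For a point process $\eta$, let $D(\eta_I|\mathcal Z)$ be the expected Kullback–Leibler divergence of the law of $\eta_I$, given a $\sigma$-field $\mathcal Z$, from that of independent Poisson trains. The reference rates $\bar r_a$ are $r_a$ for a single circuit and $Nr_a$ for a pool.

This quantity increases with $I$ and with $\mathcal Z$, and is continuous along increasing $\sigma$-fields. It obeys the chain rule, and $D(\eta_I|\mathcal Z)=D(\eta_I)+I(\eta_I;\mathcal Z)$ [12]. If $\ell^a_t$ are the spike rates given $\mathcal Z$ and $\eta_{[0,t)}$, the likelihood formula [13,14] gives
$$
D(\eta_{[0,T)}|\mathcal Z)=\sum_a\int_0^T\mathbb E F(\ell^a_t,\bar r_a)\,dt,\qquad
F(x,r)=x\ln\frac xr-x+r. \tag{11}
$$
The function $F$ is strictly convex in $x$, and $0\le F(x,r)\le(x-r)^2/r$.

Write $\Pi^N=\Pi_1\vee\dots\vee\Pi_N$ and $\mathcal G^N_t=\sigma(X^A_{(-\infty,t)})\vee\Pi^N$. Let $\mathbb E^N_t$ denote conditional expectation given $\mathcal G^N_t$.

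**Lemma 1.** *For fixed $N$ we have $I(X^A_{[0,T)};\Pi^N)=o(T)$, and $\Lambda^{a|A}=\mathbb E^N_0\sum_i\lambda^a_{i,0}$ for $a\in A$.*

*Proof.* Suppose that $\mathcal Z$ is trivial or is the remote past, so that it is shift invariant. By stationarity and martingale convergence, (11) divided by $T$ tends to $\sum_a\mathbb EF(\ell^a,\bar r_a)$. Here $\ell^a$ is the rate given $\mathcal Z$ and the whole past of $\eta$.

For $\eta=\xi$ the two choices of $\mathcal Z$ give the same limit, because $\Pi\subseteq\mathcal H_0$. Hence $I(\xi_{[0,T)};\Pi)=o(T)$. By data processing and independence,
$$
I(X^A_{[0,T)};\Pi^N)\le N\,I(\xi_{[0,T)};\Pi)=o(T).
$$
The limits for $\eta=X^A$ with and without conditioning on $\Pi^N$ therefore agree. This is equality in Jensen's inequality for a strictly convex function, so the two rates coincide. ∎

### B. What a sum reveals about its summands

For $R\in H$ put $U_NR=N^{-1/2}\sum_iR_i$. This map is an isometry, and $\|U_NR\|_q\le C_q\|R\|_q$ for $q\ge2$ by the Marcinkiewicz–Zygmund inequality.

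**Lemma 2.** *For each $t$ there is an orthogonal projection $P_t$ on $H$ such that, for all $R,R'\in H$,*
$$
\|\mathbb E^N_tU_NR-U_NP_tR\|_2\to0, \tag{12}
$$
$$
\operatorname{Cov}(U_NR,U_NR'\,|\,\mathcal G_t^N)\to\langle R,(1-P_t)R'\rangle\quad\text{in }L^1. \tag{13}
$$
*The ranges $V_t$ of $P_t$ increase with $t$. They satisfy $V_t=V_0\circ\theta_t$ and $\mathcal V^A\subseteq V_0\subseteq L^2(\mathcal H_0)$.*

*Proof.* We use the Hoeffding decomposition in the manner of Refs. [15,16]. Let $Q_N=U_N^*\mathbb E^N_tU_N$, so that $0\le Q_N\le1$.

Fix $n<N$ and let $W=\mathbb E^n_tU_nR$, a symmetric function of $n$ circuits. Let $\sigma_j$ be the squared norm of its Hoeffding component of order $j$. Then
$$
\sigma_1=\|Q_nR\|^2,\qquad \sum_j\sigma_j=\langle R,Q_nR\rangle.
$$
For a set $\mathcal S$ of $n$ of the $N$ circuits, let $W^{\mathcal S}$ be the copy of $W$ built from those circuits. Let $\bar W$ be $\sqrt{N/n}$ times the average of $W^{\mathcal S}$ over all such sets.

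The field $\mathcal G^N_t$ is contained in that generated by its analogue for $\mathcal S$ and all circuits outside $\mathcal S$. By independence and the tower property, $\mathbb E^N_tU_NR=\mathbb E^N_t\bar W$. Consequently
$$
\langle R,Q_NR\rangle\le\|\bar W\|^2
=\frac Nn\sum_{j=1}^n\frac{\binom nj}{\binom Nj}\sigma_j
\le\sigma_1+\frac{n-1}{N-1}\sum_{j\ge2}\sigma_j.
$$
In operator form this reads
$$
Q_N\le Q_n^2+\frac{n-1}{N-1}(Q_n-Q_n^2)\le Q_n.
$$
Thus $Q_N$ decreases strongly to an operator $P_t$. Letting $N\to\infty$ and then $n\to\infty$ gives $P_t\le P_t^2$. Since $0\le P_t\le1$, it is a projection. The square of the norm in (12) equals
$$
\langle R,Q_NR\rangle-2\langle Q_NR,P_tR\rangle+\|P_tR\|^2,
$$
which tends to zero.

Monotonicity in $t$ and covariance under shifts are inherited from $Q_N$. The inequality $P_0\le Q_1$ gives $V_0\subseteq L^2(\mathcal H_0)$. If $R\in\mathcal V^A$, then $U_NR$ is $\mathcal G^N_0$-measurable, so $P_0R=R$.

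By (12), it suffices to prove (13) when $P_tR=P_tR'=0$, with $\mathbb E^N_t[U_NR\,U_NR']$ in place of the covariance. The diagonal part $N^{-1}\sum_iR_iR_i'$ converges to $\langle R,R'\rangle$ in $L^1$.

The off-diagonal part is a bounded multiple of the average, over sets $\mathcal S$ of size $\lfloor N/2\rfloor$, of $U^{\mathcal S}R\cdot U^{\mathcal S^c}R'$. Here the two normalised sums run over $\mathcal S$ and its complement. Condition first on the analogues of $\mathcal G_t^N$ for both halves, which together contain $\mathcal G^N_t$. This gives a product of two independent factors, each tending to zero in $L^2$ by (12). ∎

### C. The innovations of a large pool

For $a\in A$ let $v^a_t=P_t(\lambda^a_t-r_a)$, and define
$$
\nu^a(dt)=\xi^a(dt)-(r_a+v^a_t)\,dt=M^a(dt)+(1-P_t)(\lambda^a_t-r_a)\,dt. \tag{14}
$$
Let $f$ be a step function supported in $[s,t)$. The first expression shows that $\nu(f)\in V_t$, and the second that $\nu(f)\perp V_s$. Hence $\nu$ has stationary orthogonal increments. Since $\nu^a([0,h))=M^a([0,h))+O(h)$ in $L^2$, it follows that
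$$
\|\nu(f)\|^2=\sum_{a\in A}r_a\int f_a^2\,dt.
$$
This extends $\nu$ to all $f\in L^2(\mathbb R;\mathbb R^A)$.

**Lemma 3.** *For $s<t$, $V_t=V_s\oplus\{\nu(f):f\in L^2([s,t);\mathbb R^A)\}$.*

*Proof.* One inclusion has just been shown. For the other it suffices to prove that, for every bounded $R\in H$, the vector $(P_t-P_s)R$ has the same norm as the projection of $R$ onto the second summand.

Put $R_u=\mathbb E[R|\mathcal H_u]$, $Z_u=\mathbb E^N_uU_NR$ and $\bar\Lambda^a_u=\mathbb E^N_u\sum_i\lambda^a_{i,u}$. In a filtration generated by an initial $\sigma$-field and a multivariate point process, every martingale is an integral against the compensated counts [13,14]. Thus on $[s,t]$,
$$
dR_u=\sum_{b\in\mathcal N}\rho^b_u\,M^b(du),\qquad
dZ_u=N^{-1/2}\sum_{a\in A}\psi^a_u\big(X^a(du)-\bar\Lambda^a_u\,du\big).
$$
Since the jumps of $R_u$ and $Z_u$ are bounded, we may take $|\rho^b|\le2\|R\|_\infty$ and $|\psi^a|\le2N\|R\|_\infty$.

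For bounded $\mathcal G^N$-predictable $\zeta$, compute $\mathbb E\big[U_NR\int_s^t\zeta_u(X^a(du)-\bar\Lambda^a_udu)\big]$ from each of these representations. Comparing the results gives the usual filtering gain,
$$
\frac{\psi^a_u\bar\Lambda^a_u}{N}=c_N^a(u):=
\operatorname{Cov}\big(U_NR_u,U_N(\lambda^a_u-r_a)\,\big|\,\mathcal G^N_u\big)
+\mathbb E^N_u\Big[\frac1N\sum_i\rho^a_{i,u}\lambda^a_{i,u}\Big].
$$
By (13) and the law of large numbers, $c^a_N(u)$ converges in $L^1$ to the non-random value
$$
c^a(u)=\langle R_u,(1-P_u)(\lambda^a_u-r_a)\rangle+\mathbb E[\rho^a_u\lambda^a_u].
$$
By (1) and Hölder's inequality, $c_N^a(u)$ is bounded in $L^q$ for $2<q<p$, uniformly in $N$ and $u$. The convergence therefore holds in $L^2(du\,d\mathbb P)$.

We now pass to the limit in the isometry
$$
\|Z_t-Z_s\|^2=\sum_{a\in A}\int_s^t\mathbb E\big[(\psi^a_u)^2\bar\Lambda^a_u/N\big]du. \tag{15}
$$
The conditional Markov inequality and the Chernoff bound for non-negative variables give
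$$
\mathbb P(\bar\Lambda^a_u<Nr_a/4)\le2\,\mathbb P\Big(\sum_i\lambda^a_{i,u}<Nr_a/2\Big)\le2e^{-cN}.
$$
On this event the integrand in (15) is $O(N^2)$, so its contribution vanishes. Elsewhere the integrand is $c_N^a(u)^2N/\bar\Lambda^a_u$, where $N/\bar\Lambda^a_u$ is bounded and tends to $1/r_a$ in probability. Using (12) on the left of (15), we obtain
$$
\|(P_t-P_s)R\|^2=\sum_{a\in A}\frac1{r_a}\int_s^tc^a(u)^2du.
$$
Finally, (14) gives $\langle R,\nu(f)\rangle=\sum_a\int f_ac^a\,du$. The right side above is therefore the squared norm of the required projection. ∎

Since $H_\Pi\subseteq V_s\subseteq L^2(\mathcal H_s)$, we have $\bigcap_sV_s=H_\Pi$. Letting $s\to-\infty$ in Lemma 3 yields
$$
V_0=H_\Pi\oplus\{\nu(f):f\in L^2(\mathbb R_-;\mathbb R^A)\}. \tag{16}
$$
In particular $v_t=m_t+\int k(t-u)\,\nu(du)$ for a real square matrix function $k\in L^2$ supported on $\mathbb R_+$. Substituting in (14), for $f\in L^1\cap L^2(\mathbb R;\mathbb R^A)$,
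$$
\tilde\xi(f)=\nu(f+K^*f),\qquad (K^*f)(u)=\int k(t-u)^{\mathsf T}f(t)\,dt. \tag{17}
$$

### D. Invertibility of the response

By (17), the demodulated trains are a causal linear filter of $\nu$. We must still show that this filter has a causal inverse. If it did not, the pool would know more than linear prediction allows.

We show that a failure of invertibility would make a linear statistic of the future a function of the past. We then use that statistic to displace the spikes, and compute the resulting change of entropy in both directions of time. The two answers disagree.

Write $\hat f(s)=\int e^{-st}f(t)\,dt$, and let $H^2$ be the Hardy space of the half-plane $\operatorname{Re}s>0$.

**Lemma 4.** *The functions $f+k*f$, with $f\in L^1\cap L^2(\mathbb R_+;\mathbb R^A)$, are dense in $L^2(\mathbb R_+;\mathbb R^A)$.*

*Proof.* Suppose that their closure $\mathcal M$ is a proper subspace.

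**Step 1: a statistic of the future determined by the past.** The space $\mathcal M$ is invariant under right translations. By the Beurling–Lax theorem [17], the Laplace transform of its complexification is $\Theta H^2$. Here $\Theta$ is an analytic matrix function of norm at most one that acts isometrically on $H^2$.

Choose $z>0$ and a real vector $e$ for which the projection $g$ of $e^{-zt}e$ onto $\mathcal M^\perp$ is non-zero. This is possible because such exponentials span $L^2(\mathbb R_+;\mathbb R^A)$. Then
$$
\hat g(s)=\frac{(1-\Theta(s)\Theta(z)^*)e}{s+z},\qquad\text{so}\qquad|\hat g(s)|\le\frac C{1+|s|}. \tag{18}
$$
Let $g_\alpha(t)=e^{-\alpha t}g(t)$ for $\alpha>0$. By (18) and dominated convergence in frequency, $g_\alpha+K^*g_\alpha$ has an $L^2$ limit $\gamma$ as $\alpha\downarrow0$. For $f\in L^1\cap L^2(\mathbb R_+)$ we have $\langle\gamma,f\rangle=\langle g,f+k*f\rangle=0$. Hence $\gamma$ vanishes on $\mathbb R_+$.

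Take a smooth $\varphi$ supported in $[0,1]$, and put $G(x)=\int\varphi(t-x)g(t)\,dt$. Define $G_\alpha$ likewise from $g_\alpha$. Both are smooth and supported in $[-1,\infty)$. By (17), the $L^2$ limit
$$
Y=\lim_{\alpha\downarrow0}\tilde\xi(G_\alpha)=\nu\Big(\int\varphi(u)\gamma(\cdot+u)\,du\Big)
$$
exists and lies in $V_0$. Therefore **$Y$ is $\mathcal H_0$-measurable**.

Choose $\varphi$ close enough to a point mass at zero that $G\not\equiv0$ on $\mathbb R_+$. As $G\in L^2$, there are $a\in A$ and $L>1$ such that $G_a'\not\equiv0$ on $(0,L-1)$. Splitting $G_\alpha$ at $L-1$ and passing to the limit gives a second description of $Y$:
$$
Y=\xi(G1_{[-1,L-1)})+Y_+,\qquad Y_+\text{ measurable for }\sigma(\xi_{[L-1,\infty)})\vee\Pi. \tag{19}
$$

**Step 2: displacing the spikes.** Let $w=\chi G_a'\not\equiv0$, where $\chi\ge0$ is smooth with compact support in $(0,L-1)$. Extend $w$ with period $L$, and let $\Phi_\tau$ be the flow of $\dot x=w(x)$.

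Let $n_j$ be the number of spikes of neuron $a$ in $I_j=[jL,(j+1)L-1)$, and let $Y_j=Y\circ\theta_{jL}$. For small $\epsilon>0$, define $\xi'$ by moving each of these $n_j$ spikes by $\Phi_{-\epsilon Y_j/n_j}$, for every $j$ with $n_j>0$. All other spikes stay fixed. No spike leaves its interval $I_j$, and $\xi'$ is stationary under shifts by $L$.

**Step 3: the displacement can be undone from the future.** We claim that, for small $\epsilon$,
$$
\sigma(\xi'_{[-1,\infty)})\vee\Pi=\sigma(\xi_{[-1,\infty)})\vee\Pi. \tag{20}
$$
Call the left side $\mathcal B$. It is contained in the right side by (19). For the converse it suffices to show that $Y$ is $\mathcal B$-measurable, since the same then holds for all $Y_j$ with $j\ge0$.

Let $y=\mathbb E[Y|\mathcal B]$ and $y_j=y\circ\theta_{jL}$. Construct $\xi''$ from $\xi'$ by moving the spikes of $a$ in $I_j$ by $\Phi_{\epsilon y_j/n_j}$. Then $\xi''_{[-1,\infty)}$ is $\mathcal B$-measurable, and
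$$
\xi(G_\alpha)-\xi''(G_\alpha)=\int_0^\infty g_{\alpha,a}(t)W(t)\,dt,\qquad W=\varphi*(\xi^a-\xi''^a).
$$
Corresponding spikes of $\xi$ and $\xi''$ in $I_j$ are at distance at most $\epsilon\|w\|_\infty|Y_j-y_j|/n_j$. Hence $|W(t)|\le C\epsilon|Y-y|$ for $0\le t<L$. Also $W(t+jL)=W(t)\circ\theta_{jL}$.

Consider the linear map from $L^2([0,L);L^2(\mathbb P))$ to $L^2(\mathbb P)$ given by
$$
W\mapsto\sum_{j\ge0}\int_0^Lg_{\alpha,a}(t+jL)\,W(t)\circ\theta_{jL}\,dt.
$$
Apply the spectral theorem for $\theta_L$ to its adjoint, followed by Parseval's identity. The squared norm of the map is then at most
$$
\sup_\vartheta\int_0^L\Big|\sum_jg_{\alpha,a}(t+jL)e^{-ij\vartheta}\Big|^2dt
=\sup_\vartheta\frac1L\sum_{l\in\mathbb Z}\Big|\hat g_a\Big(\alpha+i\frac{\vartheta+2\pi l}L\Big)\Big|^2.
$$
By (18) this is bounded uniformly in $\alpha$.

It follows that $\tilde\xi(G_\alpha)$ is within $C\epsilon\|Y-y\|$, in $L^2$, of the $\mathcal B$-measurable variable $\xi''(G_\alpha)-\mathbb E[\xi''(G_\alpha)|\Pi]$. The constant does not depend on $\alpha$ or $\epsilon$. Since $y$ is the closest $\mathcal B$-measurable variable to $Y$, letting $\alpha\downarrow0$ gives
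$$
\|Y-y\|\le C\epsilon\|Y-y\|.
$$
Thus $Y=y$ when $C\epsilon<1$, which proves (20).

**Step 4: two computations of the entropy.** For $\eta=\xi$ or $\xi'$, let $d(\eta)=\lim_nn^{-1}D(\eta_{[0,nL)}|\Pi)$. By monotonicity in the interval, the windows $[-1,nL-1)$ give the same limit. Applying the chain rule forwards to the first windows and backwards to the second gives
$$
d(\eta)=D(\eta_{[0,L)}\,|\,\eta_{(-\infty,0)},\Pi)=D(\eta_{[-1,L-1)}\,|\,\eta_{[L-1,\infty)},\Pi). \tag{21}
$$
By (1) and (11), $d(\xi)$ is finite.

For given spike counts, the Poisson reference measure is a multiple of Lebesgue measure. An injective smooth change of the spike times therefore lowers $D$ by the expected logarithm of its Jacobian. Let $x_1,\dots,x_n$ be the spikes of $a$ in $I_0$, and put
$$
\mathsf J=\prod_l\Phi'_{-\epsilon Y/n}(x_l),\qquad
\beta=\frac1n\sum_l\chi(x_l)G_a'(x_l)^2,
$$
with $\mathsf J=1$ and $\beta=0$ if $n=0$. Here $|\ln\mathsf J|\le\epsilon\|w'\|_\infty|Y|$ is integrable. The variable $\beta$ is bounded and non-negative, and it is positive with positive probability because $r_a>0$.

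*Forwards.* Given $\mathcal H_0$, the value of $Y$ is fixed, so the Jacobian is $\mathsf J$. Since $\xi'_{(-\infty,0)}$ is $\mathcal H_0$-measurable,
$$
d(\xi')\le D(\xi'_{[0,L)}|\mathcal H_0)=d(\xi)-\mathbb E\ln\mathsf J. \tag{22}
$$

*Backwards.* By (20), shifted by $L$, the last conditioning in (21) is the same for $\xi$ and $\xi'$. Under it, (19) gives $Y=\sum_lG_a(x_l)+c$, where $c$ does not depend on the moved spikes.

The displacement is injective for small $\epsilon$. Indeed, given the new times $x_l'$, the value of $Y$ solves
$$
Y=\sum_lG_a(\Phi_{\epsilon Y/n}(x'_l))+c,
$$
and the right side is a contraction in $Y$. Using the identity $w(\Phi_\tau(x))=\Phi_\tau'(x)w(x)$, we find
$$
\frac{\partial x'_l}{\partial x_j}=\Phi'_{-\epsilon Y/n}(x_l)\Big(\delta_{lj}-\frac\epsilon n\,w(x_l)G_a'(x_j)\Big).
$$
The Jacobian is now $\mathsf J(1-\epsilon\beta)$, which is positive for small $\epsilon$. Hence
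$$
d(\xi')=d(\xi)-\mathbb E\ln\mathsf J-\mathbb E\ln(1-\epsilon\beta)>d(\xi)-\mathbb E\ln\mathsf J.
$$
This contradicts (22). ∎

### E. Proof of Theorem 1

A square matrix function with entries in $H^2$ is called *outer* if the right translates of its columns span the vector valued space $H^2$. This holds if and only if its determinant is an outer function, meaning that the logarithm of its modulus is finite and equals the Poisson integral of its boundary values [18].

The right translates of $e^{-t}1_{t\ge0}$ span a dense subspace of $L^1\cap L^2(\mathbb R_+)$. Lemma 4 therefore says that $(1+\hat k(s))/(1+s)$ is outer. By the determinant criterion, so is its transpose.

Reversing time, the functions $f+K^*f$ with $f\in L^1\cap L^2(\mathbb R_-)$ are dense in $L^2(\mathbb R_-)$. By (16) and (17), $V_0=\mathcal V^A$, and so $v_0^a=v^{a|A}$.

Put $\ell_N=(\Lambda^{a|A}-Nr_a)/\sqrt N$. By Lemma 1, $\ell_N=\mathbb E^N_0U_N(\lambda^a_0-r_a)$, so (12) gives (6). Moreover,
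$$
J_N(a|A)=\mathbb E\big[NF(r_a+\ell_N/\sqrt N,\,r_a)\big].
$$
The function $NF(r_a+x/\sqrt N,r_a)$ is at most $x^2/r_a$, and tends to $x^2/2r_a$ uniformly on compact sets. Since $\ell_N$ is bounded in $L^p$ with $p>2$, we obtain $J_N(a|A)-\mathbb E\ell_N^2/2r_a\to0$. Together with (6), this proves (7). ∎

## V. Relation to other information theoretic results

### A. Superposed spike trains

Lindner [19] and Câteau and Reyes [20] observed that pooling preserves the normalised spectrum, so that a large pool is not a Poisson process. Deger *et al.* [21] worked out second order statistics for pools of refractory neurons. Theorem 1 supplies a converse: apart from deterministic modulation, second order statistics are all that contribute to the limiting information rates.

Rahnama Rad and Paninski [22] obtained Gaussian limits for the information that a weakly tuned population carries about a stimulus. That is a different quantity from the self-prediction of merged trains studied here.

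The equivalence of transfer entropy and Granger causality is due to Barnett, Barrett and Seth for Gaussian variables [10], and was taken to continuous time in Ref. [11]. Equation (10) derives it as a limit for non-Gaussian spike trains with arbitrarily strong coupling inside each circuit.

### B. Entropic central limit theorems

Theorem 1 is a counterpart, for information rates of point processes, of Barron's entropic central limit theorem [23]. The idea that a function of a sum which is nearly additive must be nearly linear is central to that literature [24]. The variance inequality in Lemma 2 is that of Dembo, Kagan and Shepp [15], in the refined form used by Johnson [16]; see also Ref. [25].

For real variables with smooth positive densities, the additive functions are linear. For infinite spike histories they have to be classified, which is done in Lemmas 3 and 4.

The fact that the remote past carries information at zero rate goes back to Pinsker and to Rokhlin and Sinai [12,26]. The absence of such a deterministic part has recently been used to prove central limit theorems for Fourier statistics of a single random measure [27]. The Jacobian comparison in Lemma 4 is modelled on Shannon's formula for the entropy change in a linear filter [28], with displacement of spikes replacing linear filtering.

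## VI. Simple analytical examples

### A. Poisson process with refractory period

Consider the model of Ref. [4], in which a neuron fires at rate $\mu$ except during a time $\Delta$ after each spike. Its rate $\lambda_t=\mu(1-\xi([t-\Delta,t)))$ is already linear in the past. It has mean $r=\mu/(1+\mu\Delta)$ and variance $r(\mu-r)$. The single neuron value from Ref. [4] and the limit (7) are
$$
\dot M^{(1)}=\frac{\mu\ln(1+\mu\Delta)}{1+\mu\Delta},\qquad
\dot M^{(\infty)}=\frac{\mu^2\Delta}{2(1+\mu\Delta)}.
$$
The single neuron has an optimal refractory period, at which $\dot M^{(1)}=\mu/e$. The pool has none: its memory utilisation increases with $\Delta$ towards $\mu/2$.

### B. Transfer created by pooling

Let $a$ be a renewal neuron whose intervals are sums of two independent exponential variables of rate $\mu$. Then $r_a=\mu/2$, $m^a=0$, and
$$
\frac{S_{aa}(\omega)}{r_a}=\frac{2\mu^2+\omega^2}{4\mu^2+\omega^2}.
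$$
Equation (8) gives $\dot M_a^{(\infty)}=(3-2\sqrt2)\mu/4$, so that $\|v^{a|\{a\}}\|^2\approx0.0429\mu^2$.

The rate at time $\tau$ after the last spike is $\mu^2\tau/(1+\mu\tau)$. Its variance is
$$
\frac{\mu^2}2\int_0^\infty\frac{e^{-x}}{1+x}\,dx-\frac{\mu^2}4\approx0.0482\mu^2.
$$
The non-linear residual $R=\lambda^a_0-r_a-v^{a|\{a\}}$ is therefore non-zero.

Now add a neuron $b$ which, given the entire train of $a$, is Poisson with rate $\lambda^a_t$. It has no influence on $a$, and $\dot T^{(1)}_{b\to a}=0$. However,
$$
\mathbb E\big[R\,\xi^b([-h,0))\big]=\int_{-h}^0\mathbb E[R\lambda^a_t]\,dt=h\|R\|^2+o(h).
$$
Thus $R$ is not orthogonal to $\mathcal V^{\{a,b\}}$, and $\dot T^{(\infty)}_{b\to a}>0$. The downstream population gives linear access to a part of the memory of $a$ that pooling has hidden, and this appears as transfer against the direction of coupling.

### C. Transfer erased by pooling

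Let $b$ be Poisson with unit rate. Given $b$, let $a$ be Poisson with rate $\lambda^a_t=\mu\,1\{\xi^b([t-1,t))=1\}$.

Given $\mathcal H_{-1}$ and no spike of $a$ in $[-1,0)$, both values of $\lambda_0^a$ have positive probability. Hence $\dot T^{(1)}_{b\to a}>0$.

On the other hand, for $I\subset[-1,0)$ we have $\mathbb E[\lambda^a_0\xi^b(I)]=\mu e^{-1}|I|=r_a|I|$. Both $\lambda^a$ and $\xi^a$ are thus uncorrelated with $\xi^b$ at all lags. There is no modulation, so $\dot T^{(\infty)}_{b\to a}=0$.

### D. Neurons with individual rhythms

Let a neuron be conditionally Poisson with rate $r(1+c\cos(\Omega t+\vartheta))$. Here $0<c\le1$, the frequency $\Omega>0$ is random, and the phase $\vartheta$ is independent and uniform.

Time averaged pair correlations over the remote past determine $\Omega$, and a Fourier average then determines $\vartheta$. Hence $m_t=rc\cos(\Omega t+\vartheta)$ and $S=r$, which gives
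$$
\dot M^{(\infty)}=rc^2/4
$$
for every distribution of $\Omega$. By Theorem 2(iii), the linear theory gives this value when $\Omega$ has a discrete distribution. It gives strictly less when $\Omega$ has a density. The deterministic term in (8) therefore cannot in general be absorbed into the spectral one.

## VII. Discussion and conclusions

We have determined the information dynamics of large pools of independent stationary spiking circuits, under the moment condition (1). The pooled memory utilisation and transfer entropy rates converge to finite limits. Their values per spike are thus $O(1/N)$, which reconciles them with the local Poisson approximation.

The limits are given by linear prediction together with the deterministic modulation. They are the same for exact spike times and for finely binned counts. For circuits that forget their remote past, they depend only on firing rates and cross-spectra.

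This has two consequences for the analysis of population signals. First, within this setting, linear methods lose nothing asymptotically unless the modulation has a spectral component with a density. Second, pooled rates are not averages of the rates of single circuits. Even the direction of transfer can be misleading, although every neuron contributes to the recording and complete histories are used.

Independence between circuits is essential to Lemma 2, so the results do not cover common input or coupling across the pool. They also give no rate of convergence in $N$. Both questions remain open.

## Appendix A: Proof of Theorem 2

**Part (i).** Let $\mathsf r=\operatorname{diag}(r_a)_{a\in A}$ and $\kappa=\mathsf r^{-1/2}k\,\mathsf r^{1/2}$. By (17), $\tilde\xi^A$ has spectral density $(1+\hat k)\mathsf r(1+\hat k)^*$, evaluated at $s=i\omega$. Thus $\Gamma_A=(1+\hat\kappa)(1+\hat\kappa)^*$. By (7) and the representation of $v$ following (16),
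$$
\sum_{a\in A}J_\infty(a|A)=\sum_{a\in A}\frac{\operatorname{Var}m^a_0}{2r_a}+\frac1{4\pi}\int\|\hat\kappa(i\omega)\|^2d\omega,
$$
where the matrix norm is the Frobenius norm.

Put $u=\operatorname{Re}\operatorname{tr}\hat\kappa-\ln|\det(1+\hat\kappa)|$. On the imaginary axis,
$$
0\le\operatorname{tr}\Gamma_A-|A|-\ln\det\Gamma_A=\|\hat\kappa\|^2+2u.
$$
It remains to show that $\int u(i\omega)\,d\omega=0$. By Section IV E, $u$ is the Poisson integral of its boundary values, so for real $x>0$,
$$
x\,u(x)=\frac1\pi\int\frac{x^2}{x^2+\omega^2}\,u(i\omega)\,d\omega.
$$
Since $\kappa\in L^2$, we have $\hat\kappa(x)=o(x^{-1/2})$ as $x\to\infty$. Hence $u(x)=O(\|\hat\kappa(x)\|^2)=o(1/x)$, and the left side tends to zero. The right side tends to $\pi^{-1}\int u(i\omega)\,d\omega$, by monotone convergence applied to $u+\frac12\|\hat\kappa\|^2$. This proves (9), and (8) is the case $A=\{a\}$.

**Part (ii).** The martingale increment $M^a([0,h))$ is orthogonal to the past, and $t\mapsto\lambda_t^a$ is continuous in $L^2$. The projection of $\tilde\xi^a([0,h))$ onto $\tilde{\mathcal L}^A$ is therefore $h(v^{a|A}-m^a_0)+o(h)$. Consequently $\varepsilon_A(h)=r_ah+o(h)$ and
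$$
\varepsilon_A(h)-\varepsilon_{A\cup B}(h)=h^2\big(\|v^{a|A\cup B}\|^2-\|v^{a|A}\|^2\big)+o(h^2).
$$
Comparison with (3) and (7) gives (10).

**Part (iii).** Since $\mathcal L^A\subseteq\mathcal V^A$, the inequality holds, with equality exactly when $v^{a|A}\in\mathcal L^A$.

Suppose that every $m^b$, $b\in A$, has singular spectrum. Then
$$
\xi^b(I+t)-r_b|I|=\tilde\xi^b(I+t)+\int_{I+t}m^b_u\,du
$$
is the decomposition of a scalar stationary process into components with absolutely continuous and singular spectra. The singular component of such a process lies in the closed linear span of its past [29, Ch. XII]. Hence $m^a_0\in\mathcal L^A$ and $\tilde{\mathcal L}^A\subseteq\mathcal L^A$, so that $v^{a|A}\in\mathcal L^A$.

Conversely, let $A=\{a\}$ and suppose that $v^{a|A}\in\mathcal L^A$. By (14), the increments of $\nu^a$ lie in the closed span of all centred counts of $\xi^a$. By (17) and (4), so does $m^a_0$.

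That span embeds in a scalar $L^2$ space over frequencies, on which time shifts act by multiplication. Two of its elements that are orthogonal at all lags must therefore have mutually singular spectral measures. This applies to $m^a_0$ and $\nu^a([0,1))$. The spectral measure of the latter is equivalent to Lebesgue measure, so that of $m^a$ is singular. ∎

## Appendix B: Proof of Theorem 3

Write $I_{N,h}=I(\mathsf X^a_0;\mathsf X^A_{<0})$. Data processing, (11) and Jensen's inequality give
$$
I_{N,h}\le D(X^a_{[0,h)}\,|\,X^A_{(-\infty,0)})\le hJ_N(a|A).
$$
The upper bound thus follows from Theorem 1.

For the lower bound, note that the counts have finite entropy. Lemma 1 and the chain rule therefore imply $I(\mathsf X^A_0;\Pi^N|\mathsf X^A_{<0})=0$. Hence
$$
I_{N,h}=I(\mathsf X^a_0;\mathsf X^A_{<0},\Pi^N).
$$

Let $Z=(\mathsf X^a_0-Nr_ah)/\sqrt N$. It is the sum of $N^{-1/2}\sum_iM^a_i([0,h))$ and $\int_0^hU_N(\lambda^a_t-r_a)\,dt$. Fix $K>0$, and let $\zeta$ be any centred function of $(\mathsf X^A_{<0},\Pi^N)$ with $|\zeta|\le K$. As $N\to\infty$ and $h\to0$, uniformly over such $\zeta$,
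$$
\mathbb E[\zeta Z]=h\,\mathbb E[\zeta\,U_N(\lambda^a_0-r_a)]+o(h),\qquad
\mathbb E[\zeta^2Z^2]=hr_a\mathbb E\zeta^2+o(h).
$$
The Burkholder–Rosenthal inequality also gives
$$
\mathbb E|Z|^p\le C(h^{p/2}+N^{1-p/2}h)=o(h).
$$

Fix $0<\delta<1$, and let $\bar Z$ be $Z$ clipped to $[-\delta/K,\delta/K]$. The last estimate shows that $\mathbb E|Z-\bar Z|=o(h)$. The positive function $1+\zeta\bar Z$ has mean one under the product of the marginal laws. The variational bound on mutual information therefore yields
$$
\frac{I_{N,h}}h\ge\frac1h\,\mathbb E\ln(1+\zeta\bar Z)
\ge\mathbb E[\zeta\,U_N(\lambda^a_0-r_a)]-\frac{r_a\mathbb E\zeta^2}{2(1-\delta)}-o(1). \tag{B1}
$$

By the definition of $\mathcal V^A$, there are $v_h\in H$ converging to $v^{a|A}$ as $h\to0$, each the sum of an element of $H_\Pi$ and a linear combination of centred past bin counts. Take for $\zeta$ the variable $U_Nv_h/r_a$, clipped to $[-K/2,K/2]$ and then centred.

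The variables $(U_Nv^{a|A})^2$ are uniformly integrable, by the central limit theorem and the constancy of their mean. Hence $\zeta$ is arbitrarily close to $U_Nv^{a|A}/r_a$ in $L^2$, uniformly in $N$, when $K$ is large and $h$ is small.

Take the lower limit in (B1), and then let $K\to\infty$ and $\delta\to0$. This gives
$$
\liminf\frac{I_{N,h}}h\ge\frac{\|v^{a|A}\|^2}{2r_a},
$$
which matches the upper bound. ∎
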